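# WHEN DOES THE SELECTION FORMULA FOR IMPLICIT MULTIFUNCTIONS HOLD FOR EVERY FIELD?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assuming an error bound, Li and Li expressed the contingent derivative of the solution map of $0\in f(x,u)+G(u)$, $x\in X$, through the derivative of the map of attained values. We ask when this works locally for every multifunction $G$. Let $X$ be a fixed convex polyhedron and let $f$ be $C^1$. We prove that the error bound holds for every $G$ if and only if $\nabla_xf$ has constant rank on certain faces of $X$, determined by the linearization. For real analytic $f$, this condition is also necessary for the derivative formula. For $C^\infty$ maps it is not. When $X=\mathbb R^n$, we determine which jumps of rank are compatible with the formula holding at every point. As a consequence, for $C^1$ constraints the qualification RCPLD is necessary, as well as sufficient, for a local error bound that is uniform over the parameter and the locally consistent right-hand sides. Applications to parametric vector optimization are given.

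*2020 Mathematics Subject Classification.* 49J53, 49K40, 90C29, 90C31.

*Key words and phrases.* selection, implicit multifunction, contingent derivative, error bound, constant rank, parametric vector optimization problem.

## 1. Introduction

Sensitivity analysis describes how the solutions of a problem move with its data, and its first-order results are often formulas for contingent derivatives. Such formulas are available for generalized equations (see [11, 12]), for constraint systems (see [5, 6]) and for vector optimization problems (see [4, 14, 18]). They come with regularity hypotheses that are known to be sufficient. Here we study their necessity.

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^p$, $X\subset\mathbb R^n$ and $G:\mathbb R^m\rightrightarrows\mathbb R^p$. We call $G$ the *field*, and consider the implicit multifunction $S$ and its *selection* $Y$:

$$S(u)=\{x\in X\mid 0\in f(x,u)+G(u)\},\qquad Y(u)=\{-f(x,u)\mid x\in S(u)\}.\tag{1}$$

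Let $\hat x\in S(\hat u)$ and $\hat y=f(\hat x,\hat u)$. Levy [11] estimated the contingent derivative $DS$ from above by linearizing the inclusion. Li and Li [12] replaced $G$ by $Y$ and obtained the equality

$$DS(\hat u,\hat x)(w)=\{v\in T(X,\hat x)\mid 0\in f'(\hat x,\hat u)(v,w)+DY(\hat u,-\hat y)(w)\},\tag{2}$$

which we call the *selection formula*. Besides differentiability assumptions, they require the error bound

$$d(x,S(u))\le L\,d(-f(x,u),Y(u))\quad\text{for } x\in X \text{ near }\hat x \text{ and } u \text{ near }\hat u.\tag{3}$$

They derive (3) from the expansion condition

$$\|x-x'\|\le L\|f(x,u)-f(x',u)\|\quad\text{for } x,x'\in X \text{ and } u\text{ near }\hat u.\tag{4}$$

The advantage of $Y$ is that (2) can hold where $f(\cdot,u)$ is not open, for instance at an efficient point.

Condition (3) involves the unknown solution set. Condition (4) does not involve $G$ at all, but it forces injectivity. This suggests a question: *which pairs $(f,X)$ satisfy (2), or (3), for every field?* The idea of testing a qualification against all choices of the remaining data goes back to Gould and Tolle [7].

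Several sufficient conditions are known. Hoffman's bound [8] covers affine maps on polyhedra, and Robinson's qualification [17] covers maps with a surjective linearization. In vector optimization, Luc, Soleimani-damaneh and Zamani [14] recover the derivative of the solution map under an injectivity assumption. Bao and Cao [4] use (3) at second order, and verify it for affine polyhedral data and under a sharp scalarization condition.

For nonlinear constraints, stability under the constant rank qualification was studied by Janin [10] and Lu [13]. Andreani, Haeser, Schuverdt and Silva [1] introduced the weaker relaxed constant positive linear dependence condition (RCPLD) and derived an error bound from it. Mehlitz and Minchenko [15] obtained a parametric error bound from RCPLD under further assumptions, including lower semicontinuity of the feasible map. Meng, Li, Yao and Yang [16] characterized the Lipschitz-like property relative to a prescribed closed convex set by coderivatives. In our problem the relevant set is the range of $f$, which is neither prescribed nor convex. We know of no earlier result on the necessity of a rank condition for (2) or (3).

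We answer the question locally, when $X$ is a fixed convex polyhedron, $f$ is at least $C^1$ and $m\ge1$. The answer is a condition (CR): the rank of $\nabla_xf$ is constant on each face of $X$ at $\hat x$ that is the full preimage of a face of the linearized range.

- The bound (3) holds for every field if and only if (CR) holds (Theorem 3.1).
- If $f$ is real analytic, then (2) holds for every field if and only if (CR) holds (Theorem 3.2).
- Let $X=\mathbb R^n$ and let (2) hold for every field at every point. Then the rank of $\nabla_xf$ can take two values $r<R$ if and only if $R\le\min\{n,p-1\}$. The examples are $C^\infty$ and violate every Hölder version of (3) (Theorem 3.3).
- For systems of equations and inequalities, (CR) is exactly RCPLD. Thus RCPLD is characterized by an error bound and, for analytic data, by a first-order formula (Corollary 3.4).

The sufficiency of (CR) is close to [1, 10, 15], although our proof needs no semicontinuity assumption and uses ranks only on the faces themselves. The converse statements are the main contribution. Fields that depend on $x$ are not treated, and moving constraints appear only in Corollary 3.4.

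Section 2 contains the definitions and some facts on polyhedral cones. Section 3 proves the results above. Section 4 applies them to efficient and weakly efficient solution maps.

## 2. Mathematical preliminaries

Throughout, $m\ge1$, $f$ is $C^1$, $X$ is a convex polyhedron, $\hat x\in X$ and $\hat y=f(\hat x,\hat u)$. Norms are Euclidean and $d(x,\emptyset)=+\infty$. We write

$$f^u=f(\cdot,u),\qquad f'=f'(\hat x,\hat u),\qquad A=\nabla_xf(\hat x,\hat u).$$

For every $\varepsilon>0$, all $x,x'$ near $\hat x$ and all $u$ near $\hat u$, we have

$$\|f^u(x)-f^u(x')-A(x-x')\|\le\varepsilon\|x-x'\|.\tag{5}$$

**Definition 1** ([3])**.** The contingent cone $T(C,z)$ consists of the limits of $(z_k-z)/t_k$ with $z_k\in C$ and $t_k\downarrow0$. The contingent derivative $DS(\hat u,\hat x)$ is the multifunction whose graph is $T(\operatorname{gph}S,(\hat u,\hat x))$.

Put $T=T(X,\hat x)$. The sets $X$ and $\hat x+T$ coincide near $\hat x$.

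**Definition 2.** Let $\Lambda=\{\lambda\in\mathbb R^p\mid\langle\lambda,Av\rangle\ge0\ \forall v\in T\}$. The *critical faces* are the cones

$$T_\lambda=\{v\in T\mid\langle\lambda,Av\rangle=0\},\qquad\lambda\in\Lambda.$$

Equivalently, they are the finitely many sets $T\cap A^{-1}\Psi$, where $\Psi$ is a face of the polyhedral cone $AT$. The cone $T$ itself is critical. For a critical face $\Phi$, put $V_\Phi=\operatorname{span}\Phi$ and $r_\Phi=\dim AV_\Phi$, and let $P_\Phi$ be the orthogonal projection onto $AV_\Phi$. The subscript is omitted when $\Phi$ is clear.

**Definition 3.** A *field* is any $G:\mathbb R^m\rightrightarrows\mathbb R^p$ with $-\hat y\in G(\hat u)$. For $0<\delta\le\infty$, let $X_\delta=\{x\in X\mid\|x-\hat x\|\le\delta\}$. From now on, $S$ and $Y$ are defined by (1) with $X_\delta$ in place of $X$. We consider four conditions at $(\hat x,\hat u)$.

- **(SF)** For some $\delta$, formula (2) holds for every field and every $w\in\mathbb R^m$.
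- **(EB)** For some $\delta$, every field satisfies (3), with a constant and neighborhoods that may depend on the field.
- **(UB)** There is $L$ such that, for all $x,x'\in X$ near $\hat x$ and all $u$ near $\hat u$,
$$d\big(x,\{x''\in X\mid f^u(x'')=f^u(x')\}\big)\le L\|f^u(x)-f^u(x')\|.$$
- **(CR)** For each critical face $\Phi$, the restriction of $\nabla_xf(x,u)$ to $V_\Phi$ has rank $r_\Phi$ for all $x\in\hat x+\Phi$ near $\hat x$ and all $u$ near $\hat u$.

*Remark 2.1.* A local criterion requires localization, because $Y$ also records values attained far from $\hat x$. Our necessity results allow $\delta=\infty$, so they cover the unlocalized problem too.

**Lemma 2.1.** *Let $\Phi$ be a critical face.*

(i) *If $\mu\in\mathbb R^p$ is nonnegative on $A\Phi$, then $\Phi_\mu=\{v\in\Phi\mid\langle\mu,Av\rangle=0\}$ is a critical face, and there is $\kappa>0$ with*
$$\langle\mu,Av\rangle\ge\kappa\,d(v,\Phi_\mu)\quad\forall v\in\Phi.\tag{6}$$

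(ii) *The set $\{\lambda\in\Lambda\mid T_\lambda=\Phi\}$ is a nonempty open subset of $(AV)^\perp$.*

(iii) *If $y$ and $-y$ belong to $A(T+V)$, then $y\in AV$.*

*Proof.* The set $A\Phi\cap\mu^\perp$ is a face of $A\Phi$, hence of $AT$, and its preimage in $T$ is $\Phi_\mu$. Inequality (6) is Hoffman's bound [8]. This proves (i).

Choose finitely many generators of $AT$. The set in (ii) consists of those $\lambda\perp AV$ that are positive on the generators outside $A\Phi$. It is therefore open in $(AV)^\perp$, and it is nonempty by Definition 2.

For (iii), take such a $\lambda$. It is nonnegative on $A(T+V)$, so $\langle\lambda,y\rangle=0$. If $y=A(a+b)$ with $a\in T$ and $b\in V$, then $a\in T_\lambda=\Phi$. □

*Remark 2.2.* Translate so that $\hat x$, $\hat u$ and $\hat y$ are zero. Fix a critical face $\Phi$, put $N=V\cap\ker A$, and let $\pi:V\to N$ be the orthogonal projection. By the inverse function theorem,

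$$(x,u)\mapsto(s,z,u)=(Pf(x,u),\pi x,u)$$

is a chart of $V\times\mathbb R^m$ at the origin, and it is as smooth as $f$. In this chart,

$$f=s+\varphi(s,z,u),\qquad \operatorname{rank}(\nabla_xf|_V)=r_\Phi+\operatorname{rank}\nabla_z\varphi,\tag{7}$$

where $\varphi$ takes values in $(AV)^\perp$ and $\nabla_z\varphi(0)=0$. We put $\Delta(s,z,u)=\varphi(s,z,u)-\varphi(s,0,u)$.

## 3. Sensitivity analysis for arbitrary fields

We first characterize the error bound. Then we examine whether the selection formula can hold without it.

**Theorem 3.1.** *Let $f$ be $C^1$ and let $X$ be a convex polyhedron. Then* (CR), (UB) *and* (EB) *are equivalent, and they imply* (SF). *When they hold, every sufficiently small $\delta$ can be used, and the constant and neighborhoods in* (3) *can be chosen independently of the field.*

*Proof.* Assume that $\hat x=0$.

**(CR) implies (UB).** We prove the following statement for each critical face $\Phi$, by induction on $\dim\Phi$.

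> $(*_\Phi)$ There is $L$ such that, for all $x,x'\in\Phi$ near $0$ and all $u$ near $\hat u$, some $x''\in\Phi$ satisfies $f^u(x'')=f^u(x')$ and $\|x''-x\|\le L\|P_\Phi(f^u(x)-f^u(x'))\|$.

The case $\Phi=T$ gives (UB).

*Step 1.* Let $\mu$ be a unit vector that is nonnegative on $A\Phi$, and suppose that $(*_{\Phi_\mu})$ holds. We claim that, for every $\varepsilon>0$,

$$\langle\mu,f^u(x')-f^u(x)\rangle\ge-\varepsilon\|P_\Phi(f^u(x')-f^u(x))\|\tag{8}$$

for all $x\in\Phi_\mu$ and $x'\in\Phi$ near $0$ and all $u$ near $\hat u$.

Let $\beta$ be the norm on the right of (8), let $\bar x$ be the projection of $x'$ onto $\Phi_\mu$, and put $\rho=\|x'-\bar x\|$. Let $\ell$ be a common local Lipschitz constant of the maps $f^u$. By $(*_{\Phi_\mu})$ there is $x''\in\Phi_\mu$ with

$$f^u(x'')=f^u(\bar x),\qquad\|x''-x\|\le L(\beta+\ell\rho).$$

Since $\mu\perp A\Phi_\mu$, estimate (5) with a constant $\varepsilon'$, together with (6), gives

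$$\langle\mu,f^u(\bar x)-f^u(x)\rangle\ge-\varepsilon'L(\beta+\ell\rho),\qquad\langle\mu,f^u(x')-f^u(\bar x)\rangle\ge(\kappa-\varepsilon')\rho.$$

Choose $\varepsilon'$ with $\varepsilon'L\le\varepsilon$ and $\varepsilon'(1+L\ell)\le\kappa$. Adding the two inequalities proves (8).

*Step 2.* Suppose that $(*)$ holds for all critical faces properly contained in $\Phi$, and write $P=P_\Phi$. We prove $(*_\Phi)$ with the weaker requirement $Pf^u(x'')=Pf^u(x')$. We use the standard penalization argument for error bounds (see [9]).

If the assertion fails, there are $x_k,x_k'\to0$ in $\Phi$ and $u_k\to\hat u$ such that, with $y_k=Pf^{u_k}(x_k')$,

$$d_k:=d\big(x_k,\{x\in\Phi\mid Pf^{u_k}(x)=y_k\}\big)>k\|Pf^{u_k}(x_k)-y_k\|.$$

Let $a_k$ minimize $\|Pf^{u_k}(x)-y_k\|+\|x-x_k\|/k$ over $\Phi$. Then $\|a_k-x_k\|<d_k\le\|x_k-x_k'\|$. Hence $a_k\to0$ and $Pf^{u_k}(a_k)\ne y_k$.

Let $\mu_k\in AV$ be the unit vector in the direction of $Pf^{u_k}(a_k)-y_k$. Minimality gives

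$$\langle\mu_k,\nabla_xf(a_k,u_k)v\rangle\ge-\|v\|/k\quad\forall v\in T(\Phi,a_k).$$

A polyhedron has only finitely many tangent cones. Passing to a subsequence, we may assume that $\mu_k\to\mu$ and that $T(\Phi,a_k)$ is a fixed cone $T'$. This cone contains $\Phi$ and all the vectors $\pm a_k$. In the limit, $\mu$ is nonnegative on $AT'$. Thus $\mu$ is nonnegative on $A\Phi$, and $a_k\in\Phi_\mu$.

Since $\mu$ is a unit vector of $AV$, we have $\Phi_\mu\ne\Phi$. We may therefore apply (8) with $\varepsilon=1/2$, $x=a_k$ and $x'=x_k'$. As $P\mu=\mu$, it gives $\langle\mu,\mu_k\rangle\le1/2$ for large $k$, which is a contradiction.

*Step 3.* To finish the induction, it suffices to show that

$$Pf^u(a)=Pf^u(b)\ \Longrightarrow\ f^u(a)=f^u(b)$$

for $a,b\in\Phi$ near $0$ and $u$ near $\hat u$. For $x\in\Phi$ near $0$, both $\nabla f^u(x)|_V$ and $P\nabla f^u(x)|_V$ have rank $r_\Phi$, the first by (CR) and the second by continuity. Hence $P$ is injective on $\nabla f^u(x)V$.

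Fix $\theta>0$, and let $x$ minimize $\chi(\xi)=\|f^u(\xi)-f^u(a)\|+\theta\|\xi-b\|$ over the compact set

$$\Sigma=\{\xi\in\Phi\mid Pf^u(\xi)=Pf^u(b),\ \|\xi-b\|\le\|a-b\|\}.$$

Suppose that $e=b-x\ne0$. We may assume that (5) holds with $\varepsilon=1/(4L)$, where $L$ comes from Step 2. Since $Pf^u(x)=Pf^u(b)$ and $PAe=Ae$, we get $\|Ae\|\le\varepsilon\|e\|$. Consequently,

$$\|Pf^u(x+te)-Pf^u(b)\|\le2\varepsilon t\|e\|\qquad(0<t<1).$$

Step 2 provides $x_t\in\Phi$ with $Pf^u(x_t)=Pf^u(b)$ and $\|x_t-x-te\|\le t\|e\|/2$. Then

$$\|x_t-b\|\le(1-t/2)\|e\|,\qquad x_t\in\Sigma,\qquad x_t-x=O(t).$$

From $Pf^u(x_t)=Pf^u(x)$ we obtain $P\nabla f^u(x)(x_t-x)=o(t)$. The injectivity of $P$ now yields $f^u(x_t)-f^u(x)=o(t)$. Thus

$$\chi(x_t)\le\chi(x)-\theta t\|e\|/2+o(t),$$

contrary to minimality. Hence $x=b$, and $\|f^u(b)-f^u(a)\|=\chi(b)\le\chi(a)=\theta\|a-b\|$. Letting $\theta\downarrow0$ completes the induction.

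**(UB) implies (CR).** Suppose that (CR) fails on $\Phi$. Rank is lower semicontinuous, so there are $(x_k,u_k)\to(0,\hat u)$ with $x_k\in\operatorname{ri}\Phi$ such that $A_k=\nabla_xf(x_k,u_k)$ satisfies $\dim A_kV>\dim AV$. Choose $v_k\in V$ such that $y_k=A_kv_k$ is a unit vector orthogonal to $AV$.

For small $t>0$, the points $x_k\pm tv_k$ lie in $\Phi$. Apply (UB) with $x=x_k$ and $x'=x_k\pm tv_k$, divide by $t$, and let $t\downarrow0$. We obtain vectors $a_k^\pm$ in the closed cone $T+V$ with

$$\|a_k^\pm\|\le L,\qquad A_ka_k^\pm=\pm y_k.$$

A subsequential limit gives a unit vector $y\perp AV$ with $\pm y\in A(T+V)$. This contradicts Lemma 2.1(iii).

**(UB) implies (EB).** Take $\delta$ so small that (UB) applies to $x,x'\in X_\delta$ and $\|u-\hat u\|\le\delta$. Let $x\in X_{\delta/2}$ and $x'\in S(u)$, and put $\rho=\|f^u(x)-f^u(x')\|$. If $L\rho\le\delta/2$, the point supplied by (UB) lies in $X_\delta$, hence in $S(u)$. Otherwise $\|x-x'\|\le2\delta\le4L\rho$. So (3) holds with the constant $4L$ for every field.

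**(EB) implies (UB).** If (UB) fails, there are $x_k,x_k'\to0$ in $X$ and $u_k\to\hat u$ that violate it with $L=k$. The left side of (UB) is lower semicontinuous in $u$. We may therefore perturb the $u_k$ so that they are distinct and different from $\hat u$. Put $G(u_k)=\{-f(x_k',u_k)\}$ and $G(\hat u)=\{-\hat y\}$, and let $G$ be empty elsewhere. This field violates (3).

**(EB) implies (SF).** This is the argument of [12, Proposition 3.4]. The inclusion $\subset$ in (2) follows from the differentiability of $f$. If $v$ belongs to the right side, there are $t_k\downarrow0$ and $u_k=\hat u+t_kw+o(t_k)$ with $d(-f(t_kv,u_k),Y(u_k))=o(t_k)$. Since $t_kv\in X$ for large $k$, (3) gives $d(t_kv,S(u_k))=o(t_k)$. Hence $v\in DS(\hat u,\hat x)(w)$. □

Condition (CR) holds if $A$ is injective on $\operatorname{span}T$, if $AT=\mathbb R^p$, or if the rank is constant on every face of $T$. The next example satisfies none of these assumptions.

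**Example 3.1.** Let $X=\mathbb R^4_+$, $m=1$ and $(\hat x,\hat u)=(0,0)$. Put

$$q=x_1-x_2+ux_4+x_4^2,\qquad f=(q,\ x_3-q+q^2).$$

Then $AT=\{y\mid y_1+y_2\ge0\}$. The critical faces are $T$ and $\{v\in T\mid v_3=0\}$, and the ranks on them are constantly $2$ and $1$. So (CR) holds. The rank does jump on the $x_4$-axis, but this face is not critical.

We now turn to the necessity of (CR) for the formula itself. A $C^\infty$ function is *flat* at a point if its Taylor series there is zero.

**Theorem 3.2.** *Let $X$ be a convex polyhedron.*

(i) *Suppose that $f$ is $C^\infty$ and* (SF) *holds. Then, for each critical face $\Phi$, the minors of order $r_\Phi+1$ of $\nabla_xf|_V$, regarded as functions on $(\hat x+V)\times\mathbb R^m$, are flat at $(\hat x,\hat u)$.*

(ii) *If $f$ is real analytic, then* (SF), (EB), (UB) *and* (CR) *are equivalent. When they fail, there are a single-valued analytic field and a direction $w\in\operatorname{dom}DS(\hat u,\hat x)$ for which* (2) *fails for every $\delta$.*

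*Proof.* Use the chart of Remark 2.2. The minors in (i) belong to the ideal generated by the entries of $\nabla_z\varphi=\nabla_z\Delta$. It therefore suffices to assume that $\Delta$ is not flat and to construct a field violating (2).

Let $\gamma$ be the first nonzero homogeneous term in the Taylor series of $\Delta$, and let $d$ be its degree. Since $\gamma(s,0,u)=0$, the polynomial $\nabla_z\gamma$ is nonzero. Let

$$J(v,w)=(Pf'(v,w),\pi v,w)$$

be the derivative of the chart. The image under $J$ of $\operatorname{ri}\Phi\times(\mathbb R^m\setminus\{0\})$ is nonempty and open. Hence it contains two points

$$J(v^i,w)=(s,z^i,w),\qquad i=0,1,$$

at which $\gamma$ takes different values. In particular, $Av^0=Av^1$. By Lemma 2.1(ii), after interchanging the two points if necessary, there is $\lambda\in\Lambda$ with $T_\lambda=\Phi$ and

$$c:=\langle\lambda,\gamma(s,z^0,w)-\gamma(s,z^1,w)\rangle>0.$$

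Define

$$\tau(u)=\langle u,w\rangle/\|w\|^2,\qquad G(u)=\{-f(\tau(u)v^1,u)\}.$$

Then $tv^1\in S(tw)$ for small $t>0$. Hence $v^1\in DS(0,0)(w)$ and $-f'(v^1,w)\in DY(0,0)(w)$. Since $f'(v^0,w)=f'(v^1,w)$, the vector $v^0$ belongs to the right side of (2).

Suppose that $v^0\in DS(0,0)(w)$. Then there are $t_k\downarrow0$, $u_k=t_kw+o(t_k)$ and $x_k=t_kv^0+o(t_k)\in T$ such that

$$f(x_k,u_k)=f(x_k^1,u_k),\qquad x_k^1:=\tau(u_k)v^1.\tag{9}$$

Let $\bar x_k$ be the projection of $x_k$ onto $\Phi$. Put $\rho_k=\|x_k-\bar x_k\|=o(t_k)$ and $s_k=Pf(x_k,u_k)$. Let $x_k^0\in V$ be such that $(x_k^0,u_k)$ has coordinates $(s_k,\pi\bar x_k,u_k)$. Since $Pf(\bar x_k,u_k)-s_k=O(\rho_k)$, we have $x_k-x_k^0=O(\rho_k)$. Moreover, by (6),

$$\langle\lambda,A(x_k-x_k^0)\rangle=\langle\lambda,Ax_k\rangle\ge\kappa\rho_k.$$

It follows from (5) that, for large $k$,

$$\langle\lambda,f(x_k,u_k)-f(x_k^0,u_k)\rangle\ge0.\tag{10}$$

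The points $(x_k^0,u_k)$ and $(x_k^1,u_k)$ have the same coordinates $s_k$ and $u_k$. Their full coordinates are $t_k(s,z^i,w)+o(t_k)$. Thus (7) gives, for large $k$,

$$\langle\lambda,f(x_k^0,u_k)-f(x_k^1,u_k)\rangle=(c+o(1))\,t_k^d>0.\tag{11}$$

Adding (10) and (11) contradicts (9). This proves (i).

If $f$ is analytic and (CR) fails on $\Phi$, then $\Delta$ is a nonzero analytic germ, so it is not flat. The field constructed above is then analytic and violates (2). Together with Theorem 3.1, this proves (ii). □

Analyticity cannot be replaced by infinite differentiability, even if (SF) is assumed at every point. The next theorem identifies the jumps of rank that are possible without constraints.

**Theorem 3.3.** *Let $X=\mathbb R^n$.*

(i) *Suppose that $f$ is $C^1$ and* (SF) *holds at every point of a connected open set $\Omega\subset\mathbb R^n\times\mathbb R^m$. Then $\nabla_xf$ is surjective either everywhere or nowhere in $\Omega$. In particular, if $p=1$, then* (CR) *holds throughout $\Omega$.*

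(ii) *Let $0\le r<R\le\min\{n,p-1\}$ and let $Z\subset\mathbb R^m$ be closed. There is a $C^\infty$ map $f$ satisfying* (SF) *at every point, with $\delta=\infty$, such that $\nabla_xf(x,u)$ has rank $r$ for $u\in Z$ and rank $R$ for $u\notin Z$. At every $(\hat x,\hat u)$ with $\hat u$ on the boundary of $Z$, some single-valued $C^\infty$ field violates* (3), *even if the distance on the right is raised to an arbitrary positive power.*

*Proof.* (i) Consider any point of $\Omega$, and use the chart of Remark 2.2 with $\Phi=\mathbb R^n$. Write $\sigma=(s,u)$. Choose a closed ball $B\subset N$ about $0$ such that, for small $\sigma$, the set $\{\sigma\}\times B$ lies in the chart and corresponds to points of $\Omega$ with $x\in X_\delta$. We first show that

$$\varphi(\sigma,B)=\{\varphi(\sigma,z)\mid\|z\|\le\|\sigma\|\}\quad\text{for all small }\sigma.\tag{12}$$

We claim that there is $\eta>0$ with the following property. If $0<\|\sigma\|\le\eta$, $z\in B$ and $\|\Delta(\sigma,z)\|\le\eta\|\sigma\|$, then $\varphi(\sigma,z)$ belongs to the right side of (12).

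Otherwise there are counterexamples $(\sigma_k,z_k)$ with $t_k=\|\sigma_k\|\to0$ and $\Delta(\sigma_k,z_k)=o(t_k)$. We may assume that $\sigma_k/t_k\to(s,w)$. Write $\sigma_k=(s_k,u_k)$ and $y_k=s_k+\varphi(\sigma_k,z_k)$. Take the field whose graph consists of the origin and the points $(u_k,-y_k)$.

Let $v$ be such that the derivative of the chart sends $(v,w)$ to $(s,0,w)$. Then $y_k/t_k\to f'(v,w)$, so $v$ belongs to the right side of (2). By (SF), the graph of $S$ contains a sequence of points tending to the origin whose coordinates satisfy $\sigma\ne0$ and $z=o(\|\sigma\|)$. Each of them has $\sigma=\sigma_k$ and $\varphi(\sigma,z)=\varphi(\sigma_k,z_k)$ for some $k$. This contradicts the choice of $(\sigma_k,z_k)$ and proves the claim.

Since $\nabla_z\varphi(0)=0$, we have $\|\Delta(\sigma,z)\|<\eta\|\sigma\|$ whenever $\sigma\ne0$ is small and $\|z\|\le\|\sigma\|$. By the claim, $\|\Delta(\sigma,\cdot)\|$ never takes the value $\eta\|\sigma\|$ on $B$. As $B$ is connected, it stays below this value. The claim now gives (12) for $\sigma\ne0$, and continuity gives $\Delta(0,\cdot)=0$ on $B$. Thus (12) is proved. Its case $\sigma=0$ shows the following.

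> (†) If $\nabla_xf$ has rank $r$ at $(x,u)\in\Omega$, then $f^u$ is constant on a $C^1$ submanifold of dimension $n-r$ through $x$.

Let $\Omega_1\subset\Omega$ be the open set on which $\nabla_xf$ is surjective. Suppose that it has a boundary point in $\Omega$. Choose such a point with the largest rank $r$, so that $r<p$, and take the chart there. There are arbitrarily small $\sigma$ for which the slice $\{\sigma\}\times\operatorname{int}B$ meets $\Omega_1$.

Such a slice lies entirely in $\Omega_1$. Otherwise it contains a point $(\sigma,z^*)\notin\Omega_1$ that is a limit of points of the slice in $\Omega_1$. The rank at this point is at most $r$ by maximality, and at least $r$ by (7). The submanifold given by (†) lies locally in the slice and has the same dimension as the slice. So $\varphi(\sigma,\cdot)$ is constant near $z^*$. The nearby points of the slice then have rank $r$, a contradiction.

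Hence $\varphi(\sigma,\cdot)$ is a submersion from $\operatorname{int}B$ into a space of dimension $p-r\ge1$. Its image is nonempty and open, but it is also compact by (12). This is impossible. Therefore $\Omega_1$ is empty or equals $\Omega$.

(ii) Put $j=R-r$. The $j$-dimensional torus embeds in $\mathbb R^{j+1}$. This follows by induction, since a compact hypersurface $M\subset\mathbb R^{j+1}$ has a tubular neighborhood in $\mathbb R^{j+2}$ with boundary $M\times S^1$. Let $\psi:\mathbb R^j\to\mathbb R^{j+1}$ be a smooth $\mathbb Z^j$-periodic map inducing such an embedding. By compactness, there is $C$ with

$$d(a-b,\mathbb Z^j)\le C\|\psi(a)-\psi(b)\|.\tag{13}$$

Choose a $C^\infty$ function $\theta\ge0$ on $\mathbb R^m$ with zero set $Z$. Write $x=(x^1,x^2,x^3)\in\mathbb R^r\times\mathbb R^j\times\mathbb R^{n-R}$, and set

$$f(x,u)=\Big(x^1,\ e^{-1/\theta(u)}\psi\big(x^2/\theta(u)\big),\ 0\Big)\in\mathbb R^p,$$

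where the middle component is zero for $u\in Z$. All derivatives of $\psi$ are bounded, so $f$ is $C^\infty$. Its ranks are as stated.

Fix a point $(\hat x,\hat u)$ and a field, and let $v$ belong to the right side of (2). There are $t_k\downarrow0$, $u_k=\hat u+t_kw+o(t_k)$ and $x_k'\in S(u_k)$ with

$$f(x_k',u_k)-f(\hat x+t_kv,u_k)=o(t_k).$$

It suffices to find a point within $o(t_k)$ of $\hat x+t_kv$ at which $f^{u_k}$ has the same value as at $x_k'$. Take its first block from $x_k'$ and its third block from $\hat x+t_kv$. The second block is chosen as follows.

- If $\hat u\notin Z$, then $\theta(u_k)$ stays away from zero, and (13) supplies it.
- If $\hat u\in Z$ and $\theta(u_k)=0$, take it from $\hat x+t_kv$.
- If $\hat u\in Z$ and $\theta(u_k)>0$, periodicity supplies it with error at most $\sqrt j\,\theta(u_k)$. This is $O(t_k^2)$, because $\hat u$ minimizes $\theta$.

Thus (SF) holds.

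Finally, let $\hat u$ lie on the boundary of $Z$, and take $G(u)=\{-f(\hat x,u)\}$. For $u\notin Z$, let $x=\hat x+\frac12\theta(u)e_{r+1}$. Then

$$d(x,S(u))\ge\tfrac12\theta(u),\qquad d(-f(x,u),Y(u))=O(e^{-1/\theta(u)}).$$

Letting $u\to\hat u$ proves the last assertion. □

The simplest example of this kind is $f(x,u)=e^{-1/u^2}(\cos(x/u^2),\sin(x/u^2))$, with $f(x,0)=0$.

We next apply Theorems 3.1 and 3.2 to nonlinear constraints. Let $h$ and $g$ be vector-valued $C^1$ maps vanishing at $(\hat x,\hat u)$, so that inactive inequalities have been discarded. Put

$$\Gamma(u,a,b)=\{x\in\mathbb R^n\mid h(x,u)=a,\ g(x,u)\le b\}.$$

Gradients below are taken in $x$. Let $I$ index a basis among the $\nabla h_i(\hat x,\hat u)$. Following [1, 15], *RCPLD* holds at $(\hat x,\hat u)$ if both of the following are true.

- The family of all $\nabla h_i$ has constant rank near $(\hat x,\hat u)$.
- Whenever $\{\nabla h_i\}_{i\in I}\cup\{\nabla g_j\}_{j\in J}$ has a nontrivial linear dependence at $(\hat x,\hat u)$ with nonnegative coefficients on $J$, this family is linearly dependent at all nearby points.

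**Corollary 3.4.** *For $C^1$ maps $h$ and $g$, conditions* (i) *and* (ii) *below are equivalent and imply* (iii). *If $h$ and $g$ are real analytic, all three are equivalent.*

(i) *RCPLD holds at $(\hat x,\hat u)$.*

(ii) *There are $L,\delta>0$ such that*
$$d(x,\Gamma(u,a,b))\le L\big(\|h(x,u)-a\|+\|(g(x,u)-b)_+\|\big)$$
*whenever $\|x-\hat x\|$, $\|u-\hat u\|$, $\|a\|$, $\|b\|$ and $d(\hat x,\Gamma(u,a,b))$ are at most $\delta$.*

(iii) *For all analytic maps $a,b$ vanishing at $\hat u$ and all $w$, the contingent derivative of $u\mapsto\Gamma(u,a(u),b(u))$ at $(\hat u,\hat x)$ in the direction $w$ is either empty or equal to*
$$\{v\mid h'(\hat x,\hat u)(v,w)=a'(\hat u)w,\ \ g'(\hat x,\hat u)(v,w)\le b'(\hat u)w\}.$$

*Proof.* Introduce slacks $\zeta\ge0$, and put $f(x,\zeta,u)=(h(x,u),g(x,u)+\zeta)$, with reference slack $0$.

Call $J$ a *support* if some combination of the $\nabla g_j$, $j\in J$, with positive coefficients lies in the span of the $\nabla h_i$ at $(\hat x,\hat u)$. The empty set is a support. The critical faces are obtained by setting $\zeta_j=0$ for all $j$ in a support. Thus (CR) says that the family consisting of all $\nabla h_i$ and the $\nabla g_j$, $j\in J$, has locally constant rank for every support $J$.

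This implies RCPLD. Indeed, take $J=\emptyset$ for the first requirement, and the support of the given dependence for the second.

Conversely, assume RCPLD and fix a support $J$. We argue with minimal dependences (compare [2]). Let $D$ be the space of linear dependences of $\{\nabla h_i\}_{i\in I}\cup\{\nabla g_j\}_{j\in J}$ at the reference point. Those that are nonnegative on $J$ form a pointed polyhedral cone spanning $D$. Hence $D$ has a basis of generators of extreme rays.

For each such generator, with support $J'$, the family indexed by $I$ and $J'$ has a one-dimensional space of dependences. By RCPLD this family stays dependent nearby, and its unit dependences converge, up to sign, to the normalized generator. Hence the family indexed by $I$ and $J$ has at least $\dim D$ independent dependences nearby. The other $\nabla h_i$ stay in the span of those indexed by $I$. So the rank cannot increase, and (CR) follows.

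Next, (UB) gives (ii) on choosing $\zeta=(b-g(x,u))_+$. Conversely, if $\zeta\ge0$, the residual in (ii) is at most $2\|f(x,\zeta,u)-(a,b)\|$. A nearest point $x''\in\Gamma(u,a,b)$, together with the slack $b-g(x'',u)$, then gives (UB).

Finally, take $G(u)=\{-(a(u),b(u))\}$. The slack is a $C^1$ function of $(x,u)$ on the graph of $S$. Whenever $w\in\operatorname{dom}DS$, the set $DY(\hat u,0)(w)$ is the singleton $\{-(a'(\hat u)w,b'(\hat u)w)\}$, and (2) is the equality in (iii). The assertions now follow from Theorems 3.1 and 3.2. □

**Example 3.2.** Let $g(x)=(x_1,\ x_2^2-x_1,\ x_2,\ -x_2)$, with no equations. The system $g\le0$ has the solution set $\{0\}$ and satisfies a Lipschitz error bound. It also satisfies the qualification CRSC of [2], which is weaker than RCPLD. However, RCPLD fails for the first two constraints. For $b(u)=(0,0,u,u)$ and $w=1$, the derivative in (iii) is $\{0\}$, while the linearized set is $\{0\}\times[-1,1]$.

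## 4. Applications to parametric vector optimization problems

Let $K\subset\mathbb R^p$ be a pointed closed convex cone with nonempty interior, and let $K^*$ be its positive dual cone. Consider

$$\min\nolimits_K f(x,u)\quad\text{s.t. } x\in X_\delta.$$

Let $E(u)$ and $W(u)$ be the sets of efficient and weakly efficient values. Let $S_E(u)$ and $S_W(u)$ be the corresponding solution sets.

**Proposition 4.1.** *Suppose that* (CR) *holds, and let $\delta$ be sufficiently small. For every $K$ such that $\hat x\in S_E(\hat u)$, we have*

$$d(x,S_E(u))\le L\,d(f(x,u),E(u))$$

*for $x\in X$ near $\hat x$ and $u$ near $\hat u$. Moreover, for all $w$,*

$$DS_E(\hat u,\hat x)(w)=\{v\in T\mid f'(v,w)\in DE(\hat u,\hat y)(w)\}.$$

*The same statements hold with $W$ in place of $E$. The radius, the constant and the neighborhoods do not depend on $K$.*

*Proof.* Apply Theorem 3.1 to the fields $-E$ and $-W$. □

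Thus (CR) supplies, from the data alone, the error bounds assumed in [12, Proposition 4.1]. It also locates the solutions. Put

$$\mathcal P=\bigcup_{\lambda\in\Lambda\cap\operatorname{int}K^*}T_\lambda,\qquad\mathcal W=\bigcup_{\lambda\in(\Lambda\cap K^*)\setminus\{0\}}T_\lambda.$$

**Theorem 4.2.** *Suppose that* (CR) *holds, and fix $K$. For every sufficiently small $\delta$ there is a neighborhood $U$ of $\hat x$ such that, for all $u$ near $\hat u$,*

$$(\hat x+\mathcal P)\cap U\subset S_E(u)\cap U\subset S_W(u)\cap U\subset\hat x+\mathcal W.$$

*In particular, if $\mathcal P=\mathcal W\ne\emptyset$, then*

$$DS_E(\hat u,\hat x)(w)=DS_W(\hat u,\hat x)(w)=\mathcal P\qquad\forall w\in\mathbb R^m.$$

*Proof.* Assume that $\hat x=0$. For each of the finitely many faces making up $\mathcal P$, fix a unit vector $\lambda\in\Lambda\cap\operatorname{int}K^*$ that defines it. Choose $\varepsilon>0$ such that $\langle\lambda,y\rangle\ge2\varepsilon\|y\|$ for all these $\lambda$ and all $y\in K$.

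Take $\delta$ so small that (8), with $\Phi=T$ and $\mu=\lambda$, applies within $X_\delta$. If $x\in T_\lambda\cap X_\delta$, $x'\in X_\delta$ and $y=f^u(x)-f^u(x')\in K$, then

$$2\varepsilon\|y\|\le\langle\lambda,y\rangle\le\varepsilon\|y\|.$$

Hence $y=0$, and $x$ is efficient. This proves the first inclusion. The second is immediate.

If the third inclusion fails, there are $x_k\to0$ and $u_k\to\hat u$ with $x_k\in S_W(u_k)\setminus\mathcal W$. For large $k$, the convex cone $\nabla_xf(x_k,u_k)T(X,x_k)$ does not meet $-\operatorname{int}K$. By separation, some unit vector $\lambda_k\in K^*$ is nonnegative on this cone.

Pass to a subsequence on which $\lambda_k\to\lambda$ and $T(X,x_k)$ is constant. As in Step 2 of the proof of Theorem 3.1, we obtain $\lambda\in\Lambda\cap K^*$ and $x_k\in T_\lambda$. Thus $x_k\in\mathcal W$, a contradiction.

The derivative formula follows because $\mathcal P$ is a closed cone that does not depend on $u$. □

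In Example 3.1 with $K=\mathbb R^2_+$, we have $\Lambda=\mathbb R_+(1,1)$. Both derivatives therefore equal $\{v\in\mathbb R^4_+\mid v_3=0\}$. In this example the efficient front is curved and each efficient value near $\hat y$ is attained at infinitely many points, so the finiteness assumption of [12, Theorem 4.2] is not satisfied.
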